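# Nonsignalling Multiprover Proofs Pass from EXP to PSPACE at Soundness Error $m^{-m}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel repetition need not reduce the error of a proof system with three or more nonsignalling provers. We study how far the error can be reduced by any method. Consider one-round proofs for inputs of length $n$ with a polynomial-time verifier, perfect completeness, and $m$ exactly nonsignalling provers, where $n\le m\le\mathrm{poly}(n)$. We show that the languages provable with soundness error $m^{-\alpha m}$ form EXP when $0<\alpha<1$ and PSPACE when $\alpha\ge1$. Our bounds also cover fewer provers. With negligible error, $O(\log n/\log\log n)$ provers can prove only languages in PSPACE, while any efficiently computable number of provers that grows faster can prove all of a superpolynomial time class.

## I. Introduction

The purpose of a parallel repetition theorem is to make the error of a proof system small without adding provers. For two provers this works against both classical [1] and nonsignalling [2] strategies. For more provers it works when the query distribution has full support [3], [4], or when the sub-nonsignalling value is less than one [5]. Tyagi and Watanabe [6] proved the latter result by treating it as a strong converse in multiuser information theory. Some such assumption is needed, since repetition leaves the nonsignalling value of certain three-prover games unchanged [7].

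This leaves the question behind these results. *How small can the error be made with $m$ nonsignalling provers, if any protocol may be used?* We prove an achievability result and a converse that agree to first order in the exponent. Every language in EXP has $m$-prover proofs with error $\mathrm{poly}(n)^m/m!$. No language outside PSPACE has $m$-prover proofs with error below $2^{-m-3}/m!$.

The closest earlier achievability result is that of Kalai, Raz and Rothblum [8], which gives error $2^{-m/\mathrm{poly}(n)}$ for EXP. The closest converse is that of Holden and Kalai [9], which places $O(\sqrt{\log n})$ provers with negligible errors in PSPACE. They left open the power of larger numbers of provers. Our bounds locate the boundary at $\Theta(\log n/\log\log n)$, unless PSPACE contains a superpolynomial time class.

Both proofs use the fact that nonsignalling provers can be queried adaptively and in any order, even though the verifier does not do so. For the converse, we optimize over sequential strategies by an alternating procedure and pay a factor $2^mm!$ to make the order irrelevant. For achievability, we hide an adaptive search by secret sharing and test the provers in small random teams. A rigidity argument shows that very few teams can pass at the same time. Cheating is therefore almost as hard as guessing the partition into teams.

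Section II reviews the two-prover case and Section III states our results. The converse is proved in Section IV and achievability in Sections V and VI.

*Notation.* We write $\mathcal M=\{1,\dots,m\}$ and $x_{\mathcal A}=(x_i:i\in\mathcal A)$. Logarithms are binary. A function is negligible if it is $n^{-\omega(1)}$.

## II. Error Reduction for Two Provers

A game $G=(\mathrm P_X,\omega)$ has a distribution $\mathrm P_X$ on query tuples $x$ and an acceptance probability $\omega(x,u)\in[0,1]$ for each response tuple $u$. A strategy is a channel $p(u|x)$. It is *nonsignalling* if the marginal of $u_{\mathcal A}$ depends only on $x_{\mathcal A}$, for every set $\mathcal A$ of provers. This is required for all query tuples, including those outside the support of $\mathrm P_X$. The nonsignalling value is

$$\rho_{\mathtt{NS}}(G)=\max_{p\ \text{nonsignalling}}\ \sum_{x,u}\mathrm P_X(x)\,\omega(x,u)\,p(u|x).$$

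A one-round proof system is a randomized polynomial-time verifier that plays a game $G_w$ on input $w$. It proves a language $L$ with *completeness* $c(n)$ and *soundness error* $s(n)$ if, for all sufficiently large $n=|w|$,

$$w\in L\ \Rightarrow\ \rho_{\mathtt{NS}}(G_w)\ge c,\qquad w\notin L\ \Rightarrow\ \rho_{\mathtt{NS}}(G_w)\le s.$$

Throughout, $c(n)$ and the number of provers $m(n)$ are computable in time $\mathrm{poly}(n)$, and $2\le m\le\mathrm{poly}(n)$. The value is given by a linear program of exponential size, so $s<c$ implies $L\in\mathrm{EXP}$.

For two provers, the size of the error hardly matters.

**Theorem 1** ([2], [10], [11]). *Every language with a two-prover proof satisfying $c-s\ge1/\mathrm{poly}(n)$ is in PSPACE. For every constant $a$, every language in PSPACE has a two-prover proof with $c=1$ and $s\le2^{-n^a}$.*

## III. Error Reduction for Many Provers

With more provers, a game of constant error can still be repeated with fresh provers for each copy. This gives error $2^{-\Theta(m)}$ for a fixed game. We show that each prover can instead contribute a factor of nearly $1/m$.

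**Theorem 2** (Achievability). *Let $g(n)$ be a positive integer function, bounded by a polynomial and computable in time $\mathrm{poly}(n)$. For every $L\in\mathrm{DTIME}(n^{g(n)})$ there is a constant $C$ such that, for every $m(n)$, the language $L$ has a one-round $m$-prover proof with $c=1$ and*

$$s\le\frac{\big(C\,g^{11}\log^6m\big)^m}{m!}.$$

*The honest provers are classical and deterministic.*

**Theorem 3** (Converse). *If $L$ has a one-round $m$-prover proof with*

$$s<\frac{c}{2^{m+3}\,m!},$$

*then $L\in\mathrm{PSPACE}$.*

The corresponding result of [9] assumes $s\le2^{-\Omega(m^2)}$ and $c\ge1-2^{-\Omega(m^2)}$, and uses space $\mathrm{poly}(n,2^{m^2})$. Theorem 3 gives polynomial space for every number of provers.

**Corollary 4.**

1. *Fix $\alpha>0$. The class of languages that have a one-round proof with $c=1$ and $s\le m^{-\alpha m}$, for some $m$ with $n\le m\le\mathrm{poly}(n)$, is EXP if $\alpha<1$ and PSPACE if $\alpha\ge1$.*
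2. *If $m=O(\log n/\log\log n)$, the languages with $m$-prover proofs having $c\ge1/\mathrm{poly}(n)$ and negligible $s$ are exactly those in PSPACE. If $m=\omega(\log n/\log\log n)$, every language in $\mathrm{DTIME}(n^{m^{1/12}})$ has such a proof, with $c=1$.*

*Proof.* Since $m!\ge(m/e)^m$, Theorem 2 gives $s\le m^{-\alpha m}$ whenever $eCg^{11}\log^6m\le m^{1-\alpha}$. For $L\in\mathrm{EXP}$ and $\alpha<1$, this holds when $m$ is a large enough power of $n$. It also holds for $g=\lceil m^{1/12}\rceil$, $\alpha=1/20$ and large $m$, and $m^{-m/20}$ is negligible if $m=\omega(\log n/\log\log n)$.

In the other direction, $2^{m+3}m!<m^m$ for large $m$, and $2^{m+3}m!\le\mathrm{poly}(n)$ when $m=O(\log n/\log\log n)$. So Theorem 3 applies in both remaining cases. Theorem 1 supplies the proofs for PSPACE. ∎

We use two elementary properties of a nonsignalling strategy $p$.

**(F1)** Conditioning on the queries and responses of some provers leaves a nonsignalling strategy for the others. Discarding provers, merging them into groups, local processing and shared randomness all preserve the nonsignalling property.

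**(F2)** The provers can be queried one at a time, with each query depending on earlier responses. A transcript then has probability $p(u|x)$ times the probability of the questioner's choices. If the queries to a set $\mathcal S$ are fixed in advance, then $u_{\mathcal S}$ has law $p(u_{\mathcal S}|x_{\mathcal S})$, however the other queries are chosen. To see this, sum out the provers outside $\mathcal S$ in reverse order.

## IV. Proof of Theorem 3

We approximate $\rho_{\mathtt{NS}}(G_w)$ within a factor $2^{m+3}m!$ using polynomially many parallel steps. We may assume that all provers have the same alphabets $\mathcal X$ and $\mathcal U$, with $|\mathcal U|\ge2$.

A *view* is a triple $v=(\mathcal A,x_{\mathcal A},u_{\mathcal A})$, and it is *complete* if $\mathcal A=\mathcal M$. A *history* $\pi$ is a view $[\pi]$ together with an ordering of $\mathcal A$. Given a history, a *questioner* randomly chooses a new prover $i$ and a query $x_i$. A *responder*, who sees the history and this choice, then randomly chooses $u_i$.

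Let $\tau(\pi)$ and $\sigma(\pi)$ be the products of the questioner's and the responder's probabilities along $\pi$. Responders correspond exactly to nonnegative functions satisfying

$$\sigma(\emptyset)=1,\qquad\sum_{u_i}\sigma(\pi,i,x_i,u_i)=\sigma(\pi),$$

so they form a convex set. By the chain rule, every positive distribution on complete histories factors as $\tau\sigma$. A nonsignalling $p$ defines the responder $\sigma(\pi)=p([\pi])$, where $p(v)=p(u_{\mathcal A}|x_{\mathcal A})$. Hence

$$\sum_{\pi\ \text{complete}}\tau(\pi)\,p([\pi])=1.\tag{1}$$

For any responder, define

$$Q_\sigma(v)=\min_{[\pi]=v}\sigma(\pi).$$

We first show that $Q_\sigma$ can be completed to a nonsignalling strategy. Related completions of sub-nonsignalling strategies appear in [7], [9].

**Lemma 5.** *For every responder $\sigma$ there is a nonsignalling $p$ with $Q_\sigma(v)\le2^mm!\,p(v)$ for all complete views $v$.*

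*Proof.* Write $Q=Q_\sigma$ and $C_j=2^jj!$. By extending a minimizing history of $v$, we see that

$$\sum_{u_i}Q(v,i,x_i,u_i)\le Q(v).\tag{2}$$

Introduce a new response $\bot$. For $\mathcal A\subseteq\mathcal B\subseteq\mathcal M$, put

$$P_{\mathcal B}(u_{\mathcal A},\bot_{\mathcal B\setminus\mathcal A}|x_{\mathcal B})=\sum_{\mathcal S\subseteq\mathcal B\setminus\mathcal A}(-1)^{|\mathcal S|}\,C_{m-|\mathcal A|-|\mathcal S|}\sum_{u_{\mathcal S}}Q(\mathcal A\cup\mathcal S,x_{\mathcal A\cup\mathcal S},u_{\mathcal A\cup\mathcal S}).$$

When $P_{\mathcal B}$ is summed over the response of a prover $i\in\mathcal B$, the terms involving $i$ cancel and $P_{\mathcal B\setminus\{i\}}$ remains. Thus $P_{\mathcal M}$ satisfies the nonsignalling equations and has total mass $P_\emptyset=C_m$.

By (2), with $j=m-|\mathcal A|$, each entry of $P_{\mathcal M}$ is at least

$$Q(\mathcal A,x_{\mathcal A},u_{\mathcal A})\Big(C_j-\sum_{l\text{ odd}}\binom jlC_{j-l}\Big)\ge Q(\mathcal A,x_{\mathcal A},u_{\mathcal A})\,C_j\big(1-\sinh\tfrac12\big)\ge0.$$

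Entries without $\bot$ equal $Q$. Divide by $C_m$, and let each prover replace $\bot$ by a fixed response. ∎

The next lemma uses an alternating procedure of the kind studied by Csiszár and Tusnády [12]. It can be read as an approximate, algorithmic form of Lozanovskii's factorization [13]. In the rest of this section, all views and histories are complete.

**Lemma 6.** *Let $\mu$ be a positive distribution on views. Then $m^2$ iterations of the procedure below give a positive responder $\sigma$ such that, for every nonsignalling $p$,*

$$\sum_v\mu(v)\,\frac{p(v)}{Q_\sigma(v)}\le2.$$

*Proof.* Start with $\psi_1(\pi)=1/m!$. In iteration $j$, factor the distribution $\mu([\pi])\psi_j(\pi)$ as $\tau_j(\pi)\sigma_j(\pi)$, and set

$$K_j(v)=\sum_{[\pi]=v}\tau_j(\pi),\qquad\psi_{j+1}(\pi)=\frac{\tau_j(\pi)}{K_j([\pi])}.$$

For $[\pi]=v$, these definitions give

$$\mu(v)=\sigma_j(\pi)\,K_j(v)\,\frac{\psi_{j+1}(\pi)}{\psi_j(\pi)}.$$

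Take the geometric mean over $j=1,\dots,m^2$. The last factor telescopes and contributes at most $(m!)^{1/m^2}\le2$. Let $\sigma$ and $K$ be the arithmetic means of the $\sigma_j$ and the $K_j$. The AM–GM inequality gives $\mu(v)\le2\sigma(\pi)K(v)$ for every ordering $\pi$ of $v$. So $\mu/Q_\sigma\le2K$, and $\sum_vK(v)p(v)=1$ by (1). ∎

*Proof of Theorem 3.* Put $\rho=\rho_{\mathtt{NS}}(G_w)$ and $b=\max_{x,u}\mathrm P_X(x)\omega(x,u)$. A constant strategy shows that $b\le\rho$. If $b=0$, then $\rho=0$ and we reject. Otherwise define the positive weights

$$W(x,u)=\mathrm P_X(x)\,\omega(x,u)+b\,|\mathcal X|^{-m}.$$

The maximum of $\sum_vW(v)p(v)$ over nonsignalling $p$ is $\rho+b$, which lies in $[\rho,2\rho]$.

Let $Q_1=|\mathcal U|^{-m}$, which comes from the uniform responder. Given $Q_j$, put $Z_j=\sum_vW(v)Q_j(v)$. Apply Lemma 6 to $\mu=WQ_j/Z_j$ and set $Q_{j+1}=Q_\sigma$. Do this for $j\le J=\lceil m\log|\mathcal U|\rceil$, and let $Z=\max_{j\le J}Z_j$.

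For every nonsignalling $p$, Lemma 6 gives

$$\sum_vW(v)\,p(v)\,\frac{Q_j(v)}{Q_{j+1}(v)}\le2Z.$$

Since $Q_{J+1}\le1$, the average of $Q_j(v)/Q_{j+1}(v)$ over $j\le J$ is at least $(Q_1(v)/Q_{J+1}(v))^{1/J}\ge1/2$. Hence $\rho\le4Z$. Lemma 5 gives $Z\le2^{m+1}m!\,\rho$. Under the hypothesis of the theorem, $w\in L$ if and only if $Z\ge c/4$.

It remains to bound the space. The entries of $G_w$ are computable in polynomial space by enumerating the verifier's coins. There are $2^{\mathrm{poly}(n)}$ histories. So $Z$ is computed from these entries by a circuit of fan-in two and depth $\mathrm{poly}(n)$, with gates $+,\times,\div,\min,\max$, whose wiring is computable in polynomial space.

Represent numbers as unreduced fractions. Their lengths grow by at most a constant factor per level, and so remain $2^{\mathrm{poly}(n)}$. Integer addition, multiplication and comparison need space logarithmic in the operand length. Recomputing bits on demand, as in [14], therefore takes polynomial space. ∎

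## V. An Adaptive Protocol

Our starting point for Theorem 2 is a protocol with few provers and very small error, but whose queries must be chosen adaptively by an unbounded questioner. Its useful feature is that the honest responses have low degree in the adaptive part of the query.

The search over time and the use of curves follow the refereed games of Feige and Kilian [15]. We also use Shen's linearization [16] and vanishing certificates as in [17].

**Lemma 7.** *Let $L$ and $g$ be as in Theorem 2. There are efficiently computable integers $h,\Delta=O(g)$ and $D_0\le2^{\mathrm{poly}(n)}$ with the following property. Put $q=2h+1$, and let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|\ge D_0$. For each input $w$ there are*

- *a random seed $\theta$ and strings $o_1(\theta),\dots,o_q(\theta)$, and*
- *a polynomial map $\Psi_\theta(y,u_1,\dots,u_q)$ of degree at most $\Delta$, where $y=(y_1,\dots,y_h)\in(\mathbb F^n)^h$ and each $u_a$ is a vector over $\mathbb F$.*

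*These can be sampled or evaluated in time $\mathrm{poly}(n,\log|\mathbb F|)$. Let prover $a$ receive the query $(o_a(\theta),y^{(a)})$, where $y^{(a)}=(y_1,\dots,y_{\lceil a/2\rceil-1})$. Then:*

1. *If $w\in L$, there are response functions $u_a=f_a(o_a,y^{(a)})$, polynomial of degree at most $\Delta$ in $y$, for which $\Psi_\theta$ vanishes identically in $y$, for every $\theta$.*
2. *If $w\notin L$, there is a rule that chooses each $y_r$ from $\theta,u_1,\dots,u_{2r}$ such that every nonsignalling strategy achieves $\Psi_\theta=0$ with probability at most $D_0/|\mathbb F|$.*

*Proof.* **Encoding the computation.** Regard a one-tape machine for $L$ as a cellular automaton on a cycle of $2^\ell$ cells. Here $\ell=O(g\log n)$ is large enough that the machine stops within $2^\ell$ steps and never wraps around. Embed the cell alphabet in $\mathbb F$ with the blank as $0$. Arrange that an accepting run ends in the all-zero configuration and stays there, and that a rejecting run never reaches it. The local rule is a polynomial $R$ of degree at most a constant $c_0\ge1$.

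Index the cells by $\{0,1\}^\ell$. The successor and predecessor maps extend to $\mathbb F^\ell$ as

$$z_i^+=z_i+\prod_{j<i}z_j,\qquad z_i^-=z_i+\prod_{j<i}(1+z_j).$$

Define polynomial tuples $F_t=(F_{t,0},\dots,F_{t,\ell})$ as follows. Every component of $F_0$ is the multilinear extension of the initial configuration, which is efficiently computable because only $O(n)$ cells are nonzero. Then, for $1\le i\le\ell$,

$$F_{t+1,0}(z)=R\big(F_{t,\ell}(z^-),F_{t,\ell}(z),F_{t,\ell}(z^+)\big),$$

$$F_{t+1,i}(z)=(1-z_i)\,F_{t,i-1}(z|_{z_i=0})+z_i\,F_{t,i-1}(z|_{z_i=1}).$$

By induction, $F_{t,i}$ has degree at most one in each of $z_1,\dots,z_i$ and total degree at most $c_0\ell^2+\ell$. On the cube it equals configuration number $\lfloor(t+\ell-i)/(\ell+1)\rfloor$.

Choose $h=O(g)$ with $T=n^h\ge(\ell+1)(2^\ell+1)$. Since $F_{t,\ell}$ is multilinear, $F_T$ is the zero polynomial if and only if $w\in L$. With $\nu=2\ell+3$, the recurrence has the form

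$$F_{t+1}(z)=\Phi\big(z;F_t(\phi_1(z)),\dots,F_t(\phi_\nu(z))\big),$$

where $\Phi$ has degree at most $c_0$ in its arguments other than $z$.

**The seed.** Fix distinct $\zeta_1,\dots,\zeta_\nu\in\mathbb F$. The seed consists of independent uniform $z^0,z^1\in\mathbb F^\ell$ and $\eta_0,\eta_1\in\mathbb F\setminus\{\zeta_1,\dots,\zeta_\nu\}$. For $e\in\{0,1\}$, let $\mathcal C_e$ be the curve of degree at most $\nu$ with

$$\mathcal C_e(\zeta_j)=\phi_j(z^{1-e})\quad(1\le j\le\nu),\qquad\mathcal C_e(\eta_e)=z^e.$$

Given $z^{1-e}$ and $\eta_e$, this curve is uniform among those taking the prescribed values at the $\zeta_j$. Thus $\eta_e$ is independent of $\mathcal C_e$.

A *record* is a pair $B=(B^0,B^1)$ of $(\ell+1)$-tuples of univariate polynomials of degree at most $D=\nu(c_0\ell^2+\ell)$. We identify it with its vector of coefficients. The true record at time $t$ is $E_t=(F_t\circ\mathcal C_0,F_t\circ\mathcal C_1)$. Define

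$$\Theta(B,\tilde B)=\Big(\tilde B^e(\eta_e)-\Phi\big(z^e;B^{1-e}(\zeta_1),\dots,B^{1-e}(\zeta_\nu)\big)\Big)_{e=0,1}.$$

Then $\Theta(E_t,E_{t+1})=0$ for every $t$.

**The checks.** Index the coordinates of $y_r$ by $0,\dots,n-1$. Let $\Gamma$ consist of all the polynomials

$$y_r[j]\,y_r[j']-\mathbf 1\{j=j'\}\,y_r[j]\qquad\text{and}\qquad1-\sum_jy_r[j].$$

For $1\le r\le h$, prover $a=2r-1+e$ has $o_a=\mathcal C_e$. It returns the $e$-th halves of records $B_{r,0},\dots,B_{r,n}$. Prover $q$ has $o_q=\theta$ and returns vectors $(H_\gamma)_{\gamma\in\Gamma}$. Put

$$B_r^-=\sum_{j<n}y_r[j]\,B_{r,j},\qquad B_r^+=\sum_{j<n}y_r[j]\,B_{r,j+1}.$$

The equation $\Psi_\theta=0$ stands for

$$B_{1,0}=E_0,\quad B_{1,n}=0,\quad B_{r+1,0}=B_r^-,\quad B_{r+1,n}=B_r^+\quad(r<h),\tag{3}$$

$$\Theta(B_h^-,B_h^+)=\sum_{\gamma\in\Gamma}\gamma(y)\,H_\gamma.\tag{4}$$

Take $\Delta=3c_0h$ and $D_0=5TD$.

**Part 1.** Write $t(j_1,\dots,j_r)=\sum_{i\le r}j_in^{h-i}$, where the last digit may equal $n$. The responses

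$$B_{r,j}=\sum_{j_1,\dots,j_{r-1}<n}y_1[j_1]\cdots y_{r-1}[j_{r-1}]\;E_{t(j_1,\dots,j_{r-1},j)}$$

satisfy (3). The left side of (4) is then a polynomial in $y$ of degree at most $c_0h$. It vanishes whenever all the $y_r$ are unit vectors.

Use the quadratic members of $\Gamma$ to reduce each of its monomials to zero or to a monomial with at most one variable from each block. Then use the linear members to supply the missing blocks. No step exceeds degree $c_0h$. The remainder is a multilinear form whose coefficients are its values at tuples of unit vectors, so it is zero. This gives polynomials $H_\gamma(y)$ of degree at most $c_0h$ that satisfy (4).

**Part 2.** Having chosen $j_1,\dots,j_{r-1}$, call $B_{r,j}$ *correct* if it equals $E_{t(j_1,\dots,j_{r-1},j)}$. Let $j_r$ be the least $j$ such that $B_{r,j}$ is correct and $B_{r,j+1}$ is not, or $0$ if there is none. Let $y_r$ be the $j_r$-th unit vector.

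By the Schwartz–Zippel lemma, $F_T(z^0)\ne0$, and hence $E_T\ne0$, except with probability $D/|\mathbb F|$. Suppose that $E_T\neq0$ and $\Psi_\theta=0$. By (3) and induction, $B_{r,0}$ is correct and $B_{r,n}$ is incorrect for every $r$.

So for $t=t(j_1,\dots,j_h)$ we have $B_h^-=E_t$ and $B_h^+\ne E_{t+1}$. By (4), $\Theta(E_t,B_h^+)=0$. Therefore, for some $e$, the $e$-th halves of $B_h^+$ and $E_{t+1}$ are distinct but agree at $\eta_e$.

Consider instead a run that uses a fixed digit string regardless of the responses. There the response of prover $2h-1+e$ is independent of $\eta_e$ given $\mathcal C_e$, so this coincidence has probability at most $D/(|\mathbb F|-\nu)$. By (F2), each outcome of the adaptive run has the same probability in the fixed run with its digits. Summing over the $T$ digit strings and both values of $e$ gives a total of at most

$$\frac D{|\mathbb F|}+\frac{2TD}{|\mathbb F|-\nu}\le\frac{D_0}{|\mathbb F|}.\qquad∎$$

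## VI. Proof of Theorem 2

We share $y$ by a bivariate polynomial, as in [18], so that a small team learns nothing about it. The verifier can therefore test one team without knowing how to choose $y$.

In the analysis we give shares of a single, adaptively chosen $y$ to all the provers. This does not change the probability that any one team passes. If many teams passed at once, their responses could be decoded into a solution of $\Psi_\theta=0$, which Lemma 7 almost never allows.

### A. The protocol

Set

$$\lambda=\lceil\log m\rceil,\quad k_0=q\lambda,\quad k_1=(q+1)k_0,\quad k_2=8(q+1)k_1,$$

$$k=\lambda k_2,\quad d=k\Delta+1,\quad\kappa=4d^2.$$

Then $\kappa k=O(g^{11}\log^6m)$. We prove the error bound $(129\kappa k)^m/m!$. It is trivial when $m\le\kappa k$, so assume $m>\kappa k$. Take $\mathbb F$ with $2^{6m^2}D_0\le|\mathbb F|\le2^{\mathrm{poly}(n)}$.

The verifier first draws independent uniform points $\xi_1,\dots,\xi_m\in\mathbb F$. For each of $2m^2$ parallel *copies*, it also gives every prover an independent uniform *role* in $\{0,1,\dots,q\}$.

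To *test a set* $\mathcal S$ of provers, it does the following independently in each copy. It draws a seed $\theta$ and a uniform polynomial map $Y=(Y_1,\dots,Y_h):\mathbb F^2\to(\mathbb F^n)^h$ of degree at most $k$ in each variable. Each member of $\mathcal S$ is told its role.

- A prover $i$ of role $a\ge1$ is a *row*. It receives $o_a(\theta)$ and $Y^{(a)}(\xi_i,\cdot)$, and returns a vector $b_i$ of polynomials of degree less than $d$.
- A prover $j$ of role $0$ is a *column*. It receives $\theta$ and $Y(\cdot,\xi_j)$, and returns such vectors $b_{j,1},\dots,b_{j,q}$.

The set *passes* if, in every copy, each column $j\in\mathcal S$ satisfies the polynomial identity

$$\Psi_\theta\big(Y(\cdot,\xi_j),b_{j,1},\dots,b_{j,q}\big)=0,\tag{5}$$

and each row $i\in\mathcal S$ of role $a$ agrees with each column $j\in\mathcal S$:

$$b_i(\xi_j)=b_{j,a}(\xi_i).\tag{6}$$

Every subset of a passing set also passes.

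The verifier chooses $\lfloor m/k\rfloor$ disjoint teams of size $k$ uniformly at random and tests them independently. Any remaining provers get a fixed query and are ignored. It accepts if all teams pass. If it must use fair coins, it uses rejection sampling and accepts when sampling does not finish in time, which can be given probability at most $2^{-m^2}$.

The verifier runs in polynomial time. If $w\in L$, honest provers return the restrictions of $f_a(o_a,Y^{(a)})$ to their lines. These have degree at most $k\Delta<d$ and satisfy (5) and (6). Thus $c=1$.

### B. Rigidity at random points

Consider disjoint sets of rows and columns in $\mathcal M$. Suppose each vertex $v$ carries a vector $b_v$ of polynomials of degree less than $d$. Join row $i$ to column $j$ when $b_i(\xi_j)=b_j(\xi_i)$.

A *surface* is a vector $A$ of bivariate polynomials of degree less than $d$ in each variable. It *fits* row $i$ if $A(\xi_i,\cdot)=b_i$, and column $j$ if $A(\cdot,\xi_j)=b_j$. It is *heavy* if it fits at least $\kappa$ rows. When the $\xi_i$ are distinct, interpolation gives three facts:

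- Any $d$ vertices on one side are fitted by a unique surface.
- Two distinct surfaces fit fewer than $d$ common vertices on each side.
- A surface that fits $d$ neighbours of a vertex also fits that vertex.

**Lemma 8.** *With probability at least $1-2^{-m^2}$, the $\xi_i$ are distinct and nonzero, and the following hold for all choices of rows, columns and vectors $b_v$.*

1. *If there is at least one vertex, then some vertex either has fewer than $\kappa$ neighbours or has all its neighbours fitted by one surface.*
2. *There are fewer than $m$ heavy surfaces.*

The random-order count used for part 1 is adapted from Villányi's work on rigidity of highly connected graphs [19]. Part 2 is a weak form of the list decodability of generic Reed–Solomon codes [20], which we prove directly.

*Proof.* Below, the $p_i$ are unknown scalar polynomials of degree less than $d$. Fix $v\in\mathcal M$ and consider two kinds of conditions on a point $\zeta\in\mathbb F$.

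**(G1)** Choose a graph on $\mathcal M\setminus\{v\}$ and a set $N\subseteq\mathcal M\setminus\{v\}$. Impose $p_i(\xi_j)=p_j(\xi_i)$ on its edges. The condition is that, for every solution, some polynomial of degree less than $d$ takes the value $p_i(\zeta)$ at $\xi_i$ for all $i\in N$.

**(G2)** For each $j\ne v$, impose on $p_1,\dots,p_m$ at most one equation of the form $p_l(\xi_j)=p_{l'}(\xi_j)$. Choose one further pair $l,l'$. The condition is that every solution has $p_l(\zeta)=p_{l'}(\zeta)$.

Each condition is determined by the points other than $\xi_v$, and describes the common zeros of some polynomials of degree less than $d$. So it holds either everywhere or at fewer than $d$ points. There are at most $2m2^{2m^2}$ conditions in all, and $d\le m$. Hence, except with probability

$$3m^22^{2m^2}/|\mathbb F|\le2^{-m^2},$$

the points are distinct and nonzero, and *every condition that holds at $\xi_v$ holds everywhere*. Assume this.

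**Part 1.** Suppose that every vertex has at least $\kappa$ neighbours and that no neighbourhood is fitted by a surface. Add the vertices in uniformly random order. Track the dimension of the space of scalar families $(p_i)$, on the vertices added so far, that satisfy the edge equations.

Let $N$ be the set of earlier neighbours of a new vertex $v$. If $|N|<d$, the dimension rises by $d-|N|$. This case has probability less than $d/\kappa$.

If $|N|\ge d$, each old solution has at most one extension, so the dimension cannot rise. If it stays the same, (G1) holds at $\xi_v$ and hence everywhere. Applying (G1) to each component of the actual family $(b_i)$ then shows that one surface fits $N$. Thus the dimension drops whenever $N$ is not fitted by a surface.

With probability at least $1-d/\kappa$, at least $d$ neighbours precede $v$. Condition on the first $d$. They determine a surface, and some other neighbour is not fitted by it. That neighbour precedes $v$ with conditional probability $1/2$. The expected change at $v$ is therefore at most

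$$\frac{d^2}\kappa-\frac12\Big(1-\frac d\kappa\Big)<0.$$

The final dimension would have negative expectation, which is impossible.

**Part 2.** Suppose that $A_1,\dots,A_m$ are distinct heavy surfaces. We claim that, for any subfamily $\mathcal F$, at most $d|\mathcal F|$ rows are fitted by two or more of its members.

For each such row $i$, choose two members $A_l,A_{l'}$ that fit it, and impose $p_l(\xi_i)=p_{l'}(\xi_i)$. Fixing a vector component and a power of the second variable extracts from the surfaces a solution of all these equations. Since $A_l\ne A_{l'}$, one such solution has $p_l\ne p_{l'}$. So (G2) does not hold everywhere, and each successive equation lowers the dimension. The initial dimension is $d|\mathcal F|$, which proves the claim.

There are at least $\kappa m$ incidences between rows and the $m$ surfaces. Rows fitted only once account for at most $m$ of them. So for some power of two $\delta\in[2,m]$, at least $(\kappa-1)m/(2\delta\lambda)$ rows are each fitted by at least $\delta$ surfaces.

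Put each surface in $\mathcal F$ independently with probability $1/\delta$. Each of these rows is then fitted at least twice with probability at least $1/4$. Taking expectations in the claim gives

$$\frac{(\kappa-1)m}{8\delta\lambda}\le\frac{dm}\delta.$$

This contradicts $\kappa=4d^2$, because $d>3\lambda$. ∎

Call a set *balanced* in a copy if it has at least $k_1$ members of each role there. By Chebyshev's inequality, a given set of size $k_2$ is unbalanced in a given copy with probability at most $(q+1)\cdot8k_1/(7k_1)^2\le1/2$. Hence, except with probability $2^m2^{-2m^2}\le2^{-m^2}$, every set of size at least $k_2$ is balanced in some copy.

From now on, fix roles with this property and points satisfying Lemma 8.

### C. Few sets can pass

Let $w\notin L$. Fix a set $\mathcal W\subseteq\mathcal M$ and a nonsignalling strategy for it. For $\mathcal S\subseteq\mathcal W$, let $\mathrm{pass}(\mathcal S)$ be the probability that $\mathcal S$ passes when tested on its own.

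An *audit* of copy $\iota$ queries all of $\mathcal W$ as one set, with one change. In copy $\iota$ we take $Y=y+Z$, where $Z$ is uniform subject to $Z(0,0)=0$ and $y$ is chosen adaptively. The provers are queried in the order $1,\dots,q,0$ of their roles in that copy. Each $y_r$ is a function of $\theta$ and the responses of roles $1,\dots,2r$.

**Lemma 9.** *In every audit, each fixed set $\mathcal S$ of size at most $k$ passes with probability $\mathrm{pass}(\mathcal S)$.*

*Proof.* The polynomial

$$\chi(z_1,z_2)=\prod_{\text{rows }i\in\mathcal S}(1-z_1/\xi_i)\prod_{\text{columns }j\in\mathcal S}(1-z_2/\xi_j)$$

has degree at most $k$ in each variable. It vanishes on the lines of $\mathcal S$ and equals one at the origin. Adding vector multiples of $\chi$ shows that the restriction of $Y_r$ to these lines has the same law for every value of $y_r$. This is also its law when $Y_r$ is uniform.

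We may therefore draw these restrictions at the start, and complete each $Y_r$ from its conditional law once $y_r$ is chosen. The queries to $\mathcal S$ are then fixed in advance, and (F2) applies. ∎

Fix an outcome of an audit of copy $\iota$. For each role $a\ge1$, apply the definitions of Section VI-B to the rows of role $a$ and the columns carrying $b_{j,a}$.

Given $\mathcal S$, select the heavy surface $A_a$ that fits the most role-$a$ rows in $\mathcal S$. Break ties by a fixed order, and put $A_a=0$ if no surface is heavy. The *reading* of $\mathcal S$ is $u_a=A_a(0,0)$. It depends only on $\mathcal S$ and the responses of role $a$.

**Lemma 10.** *Each outcome determines a family $\mathcal E$ of at most $2(2m)^q$ subsets of $\mathcal W$, each of size less than $\kappa$, with the following property. Suppose that $\mathcal S$ passes, is balanced in copy $\iota$, and meets every member of $\mathcal E$ in fewer than $k_0$ provers. Then its readings satisfy $\Psi_\theta(y,u_1,\dots,u_q)=0$.*

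*Proof.* Fix a role $a\ge1$. Repeatedly delete a vertex supplied by Lemma 8(1). This orders the vertices so that the set $N^+(v)$ of later neighbours of each $v$ either has size less than $\kappa$ or is fitted by a surface. When $|N^+(v)|\ge\kappa$, call this surface $A^v$. It also fits $v$.

Let $\mathcal L_a$ consist of the surfaces $A^v$ and all heavy surfaces. By Lemma 8(2), $|\mathcal L_a|\le2m$. Put the following sets in $\mathcal E$:

1. for each $a$, each $N^+(v)$ of size less than $\kappa$;
2. for each pair of distinct surfaces in $\mathcal L_a$, the vertices fitted by both;
3. for each surface in $\mathcal L_a$ that is not heavy, the rows it fits;
4. for each tuple in $\mathcal L_1\times\dots\times\mathcal L_q$, the columns that satisfy (5) and are fitted by all its members, if there are fewer than $\kappa$ of them.

All these sets have size less than $\kappa$. There are at most $7qm^2+(2m)^q\le2(2m)^q$ of them.

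Let $\mathcal S$ be as in the statement. By item 2, two surfaces in $\mathcal L_a$ that fit $k_0$ common members of $\mathcal S$ are equal. We claim that some $A\in\mathcal L_a$ misses fewer than $k_0$ of the role-$a$ rows in $\mathcal S$ and fewer than $k_0$ of the columns in $\mathcal S$.

These rows and columns form a complete bipartite graph. Call one of its vertices *early* if at least $k_0$ vertices on its other side come later. By item 1, $A^v$ is defined for every early $v$, and it fits the last $k_0$ vertices on the other side. So all early columns have the same surface, and so do all early rows.

The claim is symmetric in the two sides, so suppose that the $k_0$-th last row comes after the $k_0$-th last column. Then all but the last $k_0-1$ columns are early, and their common surface $A$ fits them. Every row that comes after the first column is fitted by $A$. A row $i$ that comes before the first column is early, and $A^i$ fits all the columns. Then $A^i$ and $A$ share at least $k_1-k_0\ge k_0$ columns, so $A^i=A$, and $A$ fits $i$ too. This proves the claim.

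By item 3, $A$ is heavy. The selected surface $A_a$ fits at least as many rows of $\mathcal S$ as $A$ does. The two therefore share at least $k_1-2k_0\ge k_0$ rows of $\mathcal S$, so $A_a=A$.

It follows that at least $k_1-qk_0=k_0$ columns of $\mathcal S$ are fitted by all of $A_1,\dots,A_q$. They satisfy (5), so by item 4 there are at least $\kappa$ such columns in $\mathcal W$. The polynomial $\Psi_\theta(Y,A_1,\dots,A_q)$ vanishes on each of them. Its degree in the second variable is at most $\Delta(d-1)<\kappa$, so it vanishes identically. Evaluate it at $(0,0)$. ∎

**Lemma 11.** *For every $\mathcal W$ and every nonsignalling strategy for it,*

$$\sum_{\mathcal S\subseteq\mathcal W,\ |\mathcal S|=k}\mathrm{pass}(\mathcal S)\le(128\kappa)^k.$$

*Proof.* Let $N_j$ be the corresponding sum over sets of size $j$. Fix $j$ with $k_2\le j\le k$, a set $\mathcal S$ of size $j$, and a copy $\iota$ in which it is balanced. Consider the audit that applies the rule of Lemma 7(2) to the readings of $\mathcal S$.

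The readings come from a nonsignalling strategy for $q$ provers. Indeed, treat $Z$ and the queries in all other copies as shared randomness. Given $(o_a,y^{(a)})$, prover $a$ can form the queries to all rows of role $a$ and compute $u_a$ from their responses. The columns are queried last and can be discarded. By (F1) and Lemma 7, the readings satisfy $\Psi_\theta=0$ with probability at most $D_0/|\mathbb F|\le2^{-m}$.

Let $\mathsf E_{\mathcal S}$ be the event that $\mathcal S$ passes and meets some member of $\mathcal E$ in at least $k_0$ provers. By Lemmas 9 and 10,

$$\mathrm{pass}(\mathcal S)\le2^{-m}+\Pr(\mathsf E_{\mathcal S}).$$

The audit in this bound depends on $\mathcal S$, but only through which heavy surface it selects for each role. For $\mathbf i\in\mathcal M^q$, let $\Pr_{\iota,\mathbf i}$ refer to the audit that uses the same rule but selects the $i_a$-th heavy surface of role $a$ in the fixed order, or zero if that surface does not exist.

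By Lemma 8(2), every outcome of the audit for $\mathcal S$ is an outcome of one of these audits. By (F2), it has the same probability there. Hence

$$\mathrm{pass}(\mathcal S)\le2^{-m}+\sum_{\iota,\mathbf i}\Pr\nolimits_{\iota,\mathbf i}(\mathsf E_{\mathcal S}),\tag{7}$$

and the $2m^{q+2}$ audits on the right do not depend on $\mathcal S$.

Any set for which $\mathsf E_{\mathcal S}$ occurs is the union of a passing set of size $j-k_0$ and a $k_0$-subset of a member of $\mathcal E$. By Lemma 9, the expected number of passing sets of size $j-k_0$ is $N_{j-k_0}$ in every audit. Summing (7) over $\mathcal S$ gives

$$N_j\le1+2m^{q+2}\cdot2(2m)^q\,\kappa^{k_0}N_{j-k_0}\le1+(32\kappa)^{k_0}N_{j-k_0},$$

where we used $4m^{q+2}(2m)^q\le m^{5q}\le32^{k_0}$. Therefore

$$\max\{N_j,1\}\le(64\kappa)^{k_0}\max\{N_{j-k_0},1\}.$$

Both $k$ and $k_2$ are multiples of $k_0$, and $N_{k_2}\le m^{k_2}\le2^k$. Iterating from $k$ down to $k_2$ proves the lemma. ∎

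*Proof of Theorem 2.* Only soundness remains. Reveal the teams one at a time, together with their seeds, queries and responses. After $i$ teams, the other $m-ik$ provers use a nonsignalling strategy by (F1). The next team is a uniform $k$-subset of them and is tested independently. By Lemma 11, it passes with conditional probability at most $(128\kappa)^k/\binom{m-ik}k$.

With $r=\lfloor m/k\rfloor$, all teams pass with probability at most

$$\prod_{i=0}^{r-1}\frac{(128\kappa)^k}{\binom{m-ik}k}=\frac{(128\kappa)^{rk}\,(k!)^r\,(m-rk)!}{m!}\le\frac{(128\kappa k)^m}{m!}.$$

Unsuitable points, unsuitable roles and unfinished sampling add at most $3\cdot2^{-m^2}\le1/m!$. The soundness error is thus at most $(129\kappa k)^m/m!$. ∎

## VII. Discussion

Beyond PSPACE, the smallest achievable error is governed by the number of provers. For a language in $\mathrm{EXP}\setminus\mathrm{PSPACE}$, each of sufficiently many provers can contribute nearly $\log m$ bits to $\log(1/s)$. No polynomial amount of repetition or communication can raise this above $\log m$. The two thresholds in Corollary 4 separate distinct classes only if the time classes involved are not contained in PSPACE. The stated equalities and inclusions are unconditional.

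Our two bounds differ by a factor $(Cg\log m)^{O(m)}$, and we have not optimized the exponents in Theorem 2. It would be interesting to know how the second-order term depends on the running time. We have also treated only exactly nonsignalling strategies and unbounded honest provers. The protocol of [8] has efficient provers and tolerates approximately nonsignalling strategies, as its cryptographic applications require, and we do not claim these properties here.

## References

[1] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[2] T. Holenstein, "Parallel repetition: Simplifications and the no-signaling case," *Theory of Computing*, 2009.

[3] H. Buhrman, S. Fehr, and C. Schaffner, "On the parallel repetition of multi-player games: The no-signaling case," *TQC*, 2014.

[4] R. Arnon-Friedman, R. Renner, and T. Vidick, "Non-signaling parallel repetition using de Finetti reductions," *IEEE Trans. Inf. Theory*, 2016.

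[5] C. Lancien and A. Winter, "Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction," *Chicago J. Theor. Comput. Sci.*, 2016.

[6] H. Tyagi and S. Watanabe, "A new proof of nonsignalling multiprover parallel repetition theorem," arXiv:1901.11105, 2019.

[7] J. Holmgren and L. Yang, "The parallel repetition of non-signaling games: Counterexamples and dichotomy," *STOC*, 2019.

[8] Y. T. Kalai, R. Raz, and R. D. Rothblum, "How to delegate computations: The power of no-signaling proofs," *STOC*, 2014.

[9] D. Holden and Y. T. Kalai, "Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE," *STOC*, 2020; arXiv:1910.02590.

[10] T. Ito, H. Kobayashi, and K. Matsumoto, "Oracularization and two-prover one-round interactive proofs against nonlocal strategies," *CCC*, 2009.

[11] T. Ito, "Polynomial-space approximation of no-signaling provers," *ICALP*, 2010; arXiv:0908.2363.

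[12] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, Suppl. 1, 1984.

[13] G. Ya. Lozanovskii, "On some Banach lattices," *Siberian Math. J.*, 1969.

[14] A. Borodin, "On relating time and space to size and depth," *SIAM J. Comput.*, 1977.

[15] U. Feige and J. Kilian, "Making games short," *STOC*, 1997.

[16] A. Shen, "IP = PSPACE: Simplified proof," *J. ACM*, 1992.

[17] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, 2008.

[18] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.

[19] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *J. Combin. Theory Ser. B*, 2025.

[20] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," *STOC*, 2023.
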